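# On the Breakdown and Self-Correction of Hotelling's Deflation with a Fixed Number of Power Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Hotelling's deflation subtracts one estimated principal component at a time. Every error stays in the deflated matrix, where a later round could find and remove it. We ask whether this happens when each round uses $t$ steps of randomly initialized power iteration. It always does: in dimension $d$, the residual tends to zero on a time scale of $O(d^2)$ rounds. We show that the exponent 2 cannot be improved. For $t$ between $\log d$ and a small power of $d$, the worst-case normalized residual is $\Theta((\log d/t)^2)$ after $d$ rounds, and it is still of this order after $d^{2-\delta}$ rounds, for any fixed $\delta\in(0,1)$. In this range, $t\asymp\sqrt\kappa\log d$ is the threshold for condition number $\kappa$: a constant factor in $t$ separates finishing in $d$ rounds from needing almost $d^2$. For the spectrum $\lambda_k=1/k$, we show that deflation breaks down after $t^3$ components, up to logarithmic factors.

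## 1. Introduction

Principal Component Analysis (PCA) asks for the leading eigenpairs of a covariance matrix $\Sigma\in\mathbb R^{d\times d}$. The method of Hotelling (1933) estimates one eigenpair by power iteration, subtracts it, and repeats.

> **Algorithm 1: Deflation with $t$ power steps.** Set $\Sigma_1=\Sigma$. In round $k=1,2,\dots$, draw an independent $g_k\sim\mathcal N(0,I_d)$ and compute
> $$v_k=\frac{\Sigma_k^tg_k}{\|\Sigma_k^tg_k\|},\qquad \rho_k=v_k^\top\Sigma_kv_k,\qquad \Sigma_{k+1}=\Sigma_k-\rho_kv_kv_k^\top .$$
> If $\Sigma_k=0$, set $\rho_k=0$ and $\Sigma_{k+1}=0$.

Liao, Kim, Barnum and Kyrillidis (2024) bound the errors of this algorithm over $K\le d$ rounds. They choose $t$ large enough, in terms of $K$ and the eigengaps, to keep $\Sigma_k$ close to the exactly deflated matrix.

We hold $t$ fixed and let the algorithm keep running. Deflation by projection runs out of dimensions after $d$ rounds, but Algorithm 1 does not. It satisfies

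$$\Sigma=\sum_{k\le K}\rho_kv_kv_k^\top+\Sigma_{K+1},\qquad \|\Sigma_{k+1}\|_F^2=\|\Sigma_k\|_F^2-\rho_k^2. \tag{1}$$

Thus the residual records all earlier errors, and no round increases its Frobenius norm. This raises the question:

*How far does a fixed number of power steps carry Hotelling's deflation, and can later rounds repair the errors of earlier ones?*

Our answers are as follows.

- Theorem 3.1 shows, without eigengaps, that deflation is accurate down to eigenvalues of size about $(\log d/t)^2\|\Sigma\|$. Theorem 3.2 locates the breakdown for the spectrum $1/k$, the running example of Liao et al., at about $t^3$ components.
- Theorem 4.1 shows that the algorithm always corrects itself, on a time scale of $O(d^2)$ rounds.
- Theorem 4.2, our main result, shows that the correction can take almost that long, even for positive definite $\Sigma$. This determines the worst-case residual up to a constant factor (Corollary 4.3). One extra matrix-vector product per round reduces the time scale to $O(d)$ (Proposition 4.4).

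**Related work.** Besides Liao et al. (2024), the closest analysis of Hotelling's deflation is the backward stability theorem of Lin, Lu and Bai (2021). When computed eigenvalues are shifted to zero, as here, it requires relative eigenpair residuals of order $\kappa^{-2}K^{-1/2}$, where $\kappa$ is the ratio of the first eigenvalue to the $K$-th. Mackey (2008) observed that subtracting a non-eigenvector can destroy positive semidefiniteness. We determine the size of this effect for power iteration and its consequences for later rounds.

Gap-free guarantees are known for one eigenvalue (Kuczyński and Woźniakowski, 1992) and for deflation by projection (Allen-Zhu and Li, 2016; Jambulapati et al., 2024). With power iteration as its sub-routine, the method of Allen-Zhu and Li needs a number of steps logarithmic in $\kappa$. Our lower bound shows that this guarantee is false for Hotelling's deflation. The proof of Theorem 3.1 borrows their idea of combining a spectral window with interlacing.

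Identity (1) is the energy identity of matching pursuit (Mallat and Zhang, 1993). For $t=0$, Algorithm 1 is the random-direction update of Leventhal and Lewis (2011), which converges on a time scale of $d^2$ rounds. It is classical that power iteration fails when dominant eigenvalues have opposite signs, and that consecutive iterates resolve the difficulty (Wilkinson, 1965, Chapter 9). What we add is that deflation can create this situation from a positive definite input, and then maintain it despite fresh random starts.

## 2. Problem Setup and Notations

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. A symmetric matrix $A$ has eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_d(A)$ and positive part $A_+$. For a unit vector $v$, let

$$\mathcal H(A,v)=A-(v^\top Av)vv^\top,\qquad \operatorname{Var}(A,v)=\|Av\|^2-(v^\top Av)^2 .$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. Asymptotic notation refers to $d\to\infty$, uniformly over the stated range of $t$.

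**Problem setup.** We study Algorithm 1 in exact arithmetic, with $t\ge1$ and $d\ge2$.

**Assumption 2.1.** The matrix $\Sigma$ is symmetric with eigenvalues $1=\lambda_1^*\ge\dots\ge\lambda_d^*\ge0$. We set $\lambda_k^*=0$ for $k>d$.

Let $u_k$ be a unit eigenvector for $\lambda_1(\Sigma_k)$, chosen before $g_k$ is drawn. Define

$$\mathcal E=\{\,|g_k^\top u_k|\ge d^{-3}\|g_k\|\ \text{ for all }k\le d\,\}.$$

A coordinate of a uniform unit vector lies in $[-s,s]$ with probability at most $s\sqrt d$. Hence $\mathbb P(\mathcal E)\ge1-1/d$. We use two standard tools.

**Lemma 2.2 (Weyl's inequality and interlacing).** For symmetric $A,B$ we have $|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|$. For $\rho\ge0$ we have $\lambda_{j+1}(A)\le\lambda_j(A-\rho vv^\top)\le\lambda_j(A)$.

**Lemma 2.3 (Matrix Freedman inequality; Tropp, 2011).** Let $S_k$ be a symmetric $d\times d$ martingale with $S_0=0$ and increments of norm at most $B$. Put $Q_k=\sum_{j\le k}\mathbb E_{j-1}(S_j-S_{j-1})^2$. Then

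$$\mathbb P\big(\exists k:\ \|S_k\|\ge x,\ \|Q_k\|\le\sigma^2\big)\le2d\exp\Big(-\frac{x^2/2}{\sigma^2+Bx/3}\Big).$$

## 3. Accuracy and Breakdown Without Eigengaps

This section describes the rounds in which the algorithm works as intended, and shows where they end.

**Theorem 3.1.** Let $\epsilon\in(0,1/8]$, and let $\theta\in(0,1)$ satisfy

$$\theta\ge\epsilon^2\lambda_{j+1}^*\quad\text{for every $j$ with }\lambda_{j+1}^*\ge(1-2\epsilon)\lambda_j^*. \tag{2}$$

Suppose that $t\ge\epsilon^{-1}\log\big(30d^4/(\epsilon\theta)\big)$, and let $\tau$ be the first $k$ with $\|\Sigma_k\|\le\theta$. On $\mathcal E$ we have $\tau\le d+1$. Moreover, for all $k<\tau$, and in particular whenever $\lambda_k^*>\theta$,

$$\lambda_k^*\le\|\Sigma_k\|\le(1+2\epsilon)\lambda_k^*,\qquad|\rho_k-\lambda_k^*|\le2\epsilon\lambda_k^*. \tag{3}$$

**Remark 1.** The choice $\theta=\epsilon^2$ always satisfies (2). With $\kappa=1/\lambda_K^*$, it follows that

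$$t=O\big((\epsilon^{-1}+\sqrt\kappa)\log(d\kappa/\epsilon)\big)$$

steps give (3) for all $k\le K$. Neither $K$ nor any eigengap appears. Section 4 shows that the term $\sqrt\kappa\log d$ is necessary.

Only eigenvalues with a close neighbor enter (2). For a power law, the resulting bound is sharp up to logarithms.

**Theorem 3.2.** Let $\lambda_k^*=1/k$ for $k\le d$, let $L=\log d$, and suppose $L^2\le t\le d^{1/3}$. Let $K^*$ be the first round $k$ in which $\rho_k\le0$ or $\|\Sigma_k\|>2\lambda_k^*$. With probability $1-O(L^{-1/2})$,

$$c\,t^3L^{-3}\le K^*\le C\,t^3L^7,$$

and (3) holds with $\epsilon=20L/t$ for all $k\le ct^3L^{-3}$.

**Remark 2.** For this spectrum, Theorem 4.1 of Liao et al. (2024) requires $t=\Omega(K^2)$. Its conclusion concerns individual eigenvectors, whereas ours concerns eigenvalues and the low-rank residual. The relative gap at index $k$ is about $1/k$, so $t$ power steps stop separating neighbors near $k=t$. Deflation remains accurate in the sense of (3) long after that.

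### 3.1 Proof Overview

Power iteration concentrates $v_k$ on a window at the top of the spectrum. A round removes one eigenvalue from this window and replaces it by a small nonpositive one, which we call *spurious*.

**Lemma 3.3.** Let $A$ be symmetric with $\|A\|\le1$, and let $0<a\le\lambda_1(A)$. Let $\Pi$ project onto the eigenvectors with eigenvalues at least $a$. Call its range the window, and let $h$ be its dimension. For a unit vector $v$, suppose that $s=\|(I-\Pi)v\|<1$ and put $\tilde v=\Pi v/\|\Pi v\|$.

1. We have $|v^\top Av-\tilde v^\top A\tilde v|\le2s^2$ and $\|\mathcal H(A,v)-\mathcal H(A,\tilde v)\|\le3s$.
2. The spectrum of $\mathcal H(A,\tilde v)$ consists of the eigenvalues of $A$ below $a$, of $h-1$ eigenvalues in $[a,\lambda_1(A)]$, and of one eigenvalue $-\eta$. Here $\eta=0$ if $h=1$, and in general
$$0\le\eta\le\frac{\operatorname{Var}(A,\tilde v)}a\le\frac{(\lambda_1(A)-a)^2}{4a}.$$
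3. We have $\lambda_d(\mathcal H(A,v))\le-\operatorname{Var}(A,v)/(2\|A\|)$.

A window of relative width $\epsilon$ therefore leaves a spurious eigenvalue of relative size $O(\epsilon^2)$. Later rounds almost ignore its eigenvector, so these errors do not add up in spectral norm.

For the spectrum $1/k$, neighbors begin to mix near $k=t$, where the eigenvalues have size $1/t$. This leaves a spurious eigenvalue of size about $t^{-3}$, which dominates the residual by round $t^3$, up to logarithms. Appendix A contains the proofs.

## 4. Self-Correction Beyond the Breakdown

We now let the algorithm continue after the spurious eigenvalues have become dominant.

**Theorem 4.1.** For every $t\ge1$ and every $K$,

$$\mathbb E\|\Sigma_{K+1}\|_F^2\le\Big(1-\frac1{50d^2}\Big)^K\|\Sigma\|_F^2 .$$

This is the time scale obtained with random directions and no power steps at all. In the worst case it is essentially the right one.

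**Theorem 4.2.** Fix $\alpha\in(0,10^{-3}]$. For all sufficiently large $d$ and every integer $t\in[\log d,\ d^{\alpha/2000}]$, there is a matrix $\Sigma$ satisfying Assumption 2.1, with

$$\Big(\frac{\alpha\log d}{16t}\Big)^2\le\lambda_d^*\le\Big(\frac{\alpha\log d}{8t}\Big)^2,$$

for which the following hold with probability $1-o(1)$.

1. For every $k\le d^{2-3\alpha}$, at least $d/2$ eigenvalues of $\Sigma_k$ exceed $\lambda_d^*/2$.
2. For every $k$ with $d/2\le k\le d^{2-3\alpha}$, we have $|\rho_k|<\lambda_d^*/t^3$.

So half of the spectrum stays in the residual, while the algorithm reports numbers far smaller than any eigenvalue of $\Sigma$.

**Corollary 4.3.** For $\alpha,d,t$ as in Theorem 4.2 and every $K$ with $d<K\le d^{2-3\alpha}$, both

$$\sup_\Sigma\ \mathbb E\,\frac{\|\Sigma_K\|_F}{\sqrt d}\qquad\text{and}\qquad\sup_\Sigma\ \mathbb E\min_{k\le K}\|\Sigma_k\|$$

lie between $c\alpha^2(\log d/t)^2$ and $C(\log d/t)^2$. The suprema are over matrices satisfying Assumption 2.1.

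**Remark 3.** Let $\kappa=1/\lambda_d^*\le d$. By Theorem 3.1, $t\ge C\sqrt\kappa\log d$ gives $\|\Sigma_{d+1}\|\le\lambda_d^*/4$ with probability at least $1-1/d$. In Theorem 4.2 we have $t\ge(\alpha/16)\sqrt\kappa\log d$, and the same accuracy is not reached in $d^{2-3\alpha}$ rounds.

**Remark 4.** Our example has repeated eigenvalues, which Liao et al. exclude. This is inessential. The two conclusions are strict inequalities about finitely many iterates, and on the event that they hold, those iterates are almost surely continuous at $\Sigma$. They therefore hold with probability $1-o(1)$ for a sufficiently close matrix with simple spectrum.

A small change to the sub-routine removes the delay.

**Proposition 4.4.** In each round, compress $\Sigma_k$ to $\operatorname{span}\{v_k,\Sigma_kv_k\}$. Before deflating, replace $v_k$ by a unit eigenvector of this compression whose eigenvalue has largest modulus. Then, for every $t$ and $K$,

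$$\mathbb E\|\Sigma_{K+1}\|_F^2\le(1-1/d)^K\|\Sigma\|_F^2 .$$

### 4.1 Why Do Fresh Starting Vectors Not Help?

Suppose that many eigenvalues of $A$ have nearly maximal modulus. The reported Rayleigh quotient then concentrates around $\operatorname{tr}A^{2t+1}/\operatorname{tr}A^{2t}$, which vanishes if the two ends of the spectrum balance.

Random fluctuations might be expected to destroy this balance. However, subtracting $\rho vv^\top$ moves $\operatorname{tr}A^{2t+1}$ in the direction opposite to the sign of $\rho$. The algorithm therefore restores the balance that prevents its progress. The next lemma makes this precise.

**Lemma 4.5.** Let $d$ be sufficiently large and $t\ge\log d$. Let $A_0$ be symmetric with $\|A_0\|\le1$, and suppose that

$$R:=\operatorname{tr}A_0^{4t}\ge t^{10},\qquad\operatorname{tr}A_0^{2t}\le t^2R,\qquad|\operatorname{tr}A_0^{2t+1}|\le\gamma R.$$

Run $K$ rounds of Algorithm 1 from $A_0$. With probability at least $1-Ct^8(\gamma+K/R^2)-1/d$, every iterate is within $1/(4t)$ of $A_0$ in spectral norm, and every reported value has modulus at most $t^{-4}$.

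### 4.2 Proof Overview of Theorem 4.2

We must reach a balanced matrix from a positive definite one. We choose a leading block whose spurious eigenvalues can be predicted, and put their mirror images into the spectrum of $\Sigma$. Set

$$n=\lfloor d/3\rfloor,\quad m=8\lfloor d^{1-\alpha}\rfloor,\quad N=m+n,\quad J=\tfrac78m,\quad a=1-\epsilon=(m/n)^{1/(2t)}.$$

For large $d$,

$$\frac2t\le\frac{\alpha\log d}{4t}\le\epsilon\le\frac{\alpha\log d}{2t}\le\frac\alpha2. \tag{4}$$

Deflating $\operatorname{diag}(1,a)$ along $(\sqrt p,\sqrt{1-p})$ leaves the eigenvalue $-\bar\eta(p)$, where $\bar\eta(p)\ge0$ solves

$$\bar\eta\,(\bar\eta+1-\epsilon p)=\epsilon^2p(1-p). \tag{5}$$

For $0\le j<J$, put $p_j=(m-j)/(2m-j)\in(1/9,1/2]$. The spectrum of $\Sigma$ is:

| Eigenvalue | Multiplicity |
|---|---|
| $1$ | $m$ |
| $a$ | $n$ |
| $\bar\eta(p_j)$ for $0\le j<J$ | one each |
| $\epsilon^2/16$ | $d-N-J\ge d/2$ |

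Let $b=\max_j\bar\eta(p_j)$. Equation (5) gives $\epsilon^2/4\le b\le\epsilon^2/(4a)$ and $\bar\eta(p_j)>\epsilon^2/16$. Thus $\lambda_d^*=\epsilon^2/16$, which has the size stated in the theorem.

**Lemma 4.6.** With probability $1-o(1)$, the values $\rho_1,\dots,\rho_N$ are positive, and the eigenvalues of $\Sigma_{N+1}$ can be matched within $\Delta=Cd^{-\alpha/80}$ to a list consisting of:

- the pairs $\pm\bar\eta(p_j)$ for $0\le j<J$;
- $d-N-J$ copies of $\epsilon^2/16$;
- $N-J$ numbers in $[-0.51b,0]$.

The pairs cancel in odd moments, and the other eigenvalues are too small to affect power iteration. After rescaling, Lemma 4.5 applies with $R\ge cm/t$ and keeps the matrix almost fixed for nearly $m^2$ rounds. Appendix B contains the proofs.

## 5. Conclusion and Future Work

With $t$ power steps per round, Hotelling's deflation is reliable down to eigenvalues of relative size about $(\log d/t)^2$. Below that level it still converges, but it can need almost $d^2$ rounds to make progress.

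The lower bounds are asymptotic, and their unoptimized constants require very large $d$. The matrix in Theorem 4.2 is tuned to $t$, and we do not claim that typical spectra stall for equally long. In particular, Theorem 3.2 locates the breakdown for the spectrum $1/k$ but leaves open the speed of recovery. The exact logarithmic factor in that theorem is also open.

## A. Missing Proofs from Section 3

### A.1 Proof of Lemma 3.3

Since $\Pi$ commutes with $A$, the two Rayleigh quotients differ by at most $2s^2$. Also $\|vv^\top-\tilde v\tilde v^\top\|=s$. This proves part 1.

Deflation along $\tilde v$ changes $A$ only on the window. In an orthonormal basis of the window beginning with $\tilde v$, the deflated block is

$$\begin{pmatrix}0&r^\top\\r&B\end{pmatrix},\qquad B\succeq aI,\qquad\|r\|^2=\operatorname{Var}(A,\tilde v).$$

Its quadratic form at $(z_0,z)$ is at least $-z_0^2\|r\|^2/a$, and it has a zero diagonal entry. So its least eigenvalue lies in $[-\|r\|^2/a,0]$. Interlacing locates the others. A distribution on an interval of length $\ell$ has variance at most $\ell^2/4$, which completes part 2.

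For part 3, we may assume $\operatorname{Var}(A,v)>0$. The compression of $\mathcal H(A,v)$ to $\operatorname{span}\{v,Av\}$ has determinant $-\operatorname{Var}(A,v)$ and largest eigenvalue at most $2\|A\|$. ∎

### A.2 Proof of Theorem 3.1

Put $\zeta=3d^3e^{-\epsilon t}$, so that $d\zeta\le\epsilon\theta/10$, and put $\mu_k=\lambda_1(\Sigma_k)$. We prove the following by induction for $k\le\min(\tau,d+1)$:

- the values $\rho_1,\dots,\rho_{k-1}$ are positive;
- $\lambda_d(\Sigma_k)\ge-\theta/2-(k-1)\zeta$;
- at least $k-1$ eigenvalues of $\Sigma_k$ are at most $(k-1)\zeta$.

The case $k=1$ is clear. Suppose the claims hold through round $k$, with $k<\tau$ and $k\le d$. Then $\|\Sigma_k\|=\mu_k>\theta$. Apply Lemma 3.3 with $a=(1-\epsilon)\mu_k$. Every eigenvalue outside the window has modulus at most $a$, so on $\mathcal E$ we have $s\le d^3(1-\epsilon)^t\le\zeta/3$. In particular,

$$(1-1.1\epsilon)\mu_k\le\rho_k\le\mu_k. \tag{6}$$

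For $k\le i\le d$, define $\ell_{i,k}=\lambda_{i-k+1}(\Sigma_k)$. Interlacing gives $\ell_{i,k}\ge\lambda_i^*\ge0$. Lemma 3.3 and Weyl's inequality give

$$\ell_{i,k+1}\le\ell_{i,k}+\zeta\quad\text{if $\ell_{i,k}$ is below the window of round $k$.} \tag{7}$$

Suppose instead that $\ell_{i,k}$ is in the window. Let $k_1\le k$ be the first round in which this happens for the index $i$. Since $\mu_k\le\mu_{k_1}$, (7) yields $(1-\epsilon)\mu_k\le\ell_{i,k_1}\le\lambda_i^*+d\zeta$. Hence

$$\lambda_i^*\ge(1-1.1\epsilon)\mu_k\ge(1-1.1\epsilon)\lambda_k^*\quad\text{if $\ell_{i,k}$ is in the window of round $k$.} \tag{8}$$

Taking $i=k$ and using (6) proves (3).

If the window has dimension one, then $\eta=0$. Otherwise (8) holds with $i=k+1$, and (2) gives $\theta\ge\epsilon^2(1-1.1\epsilon)\mu_k$. Then $\eta\le\epsilon^2\mu_k/(4(1-\epsilon))\le\theta/2$.

The $k-1$ eigenvalues in the third claim lie below the window, and $-\eta$ joins them. Weyl's inequality now proves all three claims for $k+1$.

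If the induction reaches $k=d+1$, the claims give $\|\Sigma_{d+1}\|\le\theta$. Hence $\tau\le d+1$. Finally, $\Sigma-\Sigma_j$ has rank less than $j$, so $\|\Sigma_j\|\ge\lambda_j^*$ always holds. Thus $\lambda_k^*>\theta$ implies $k<\tau$. ∎

### A.3 Proof of Theorem 3.2

We may assume that $d$ is large. Theorem 3.1 applies with $\epsilon=20L/t$ and $\theta=2\epsilon^3$. It gives (3) for $k<1/(2\epsilon^3)$, and hence the lower bound on $K^*$. This range includes all $k\le t$. We keep the notation of A.2, now with $\zeta=3d^{-17}$.

**Clean rounds.** Call round $k$ *clean* if

$$\sigma_k:=\|(\Sigma_k-\mu_kI)v_k\|\le\sigma:=(tL)^{-2}.$$

Let $B$ be the compression of $\Sigma_k$ to $v_k^\perp$. In a clean round, $\Sigma_k$ is within $2\sigma$ of $\mu_k\oplus B$, and $\Sigma_{k+1}$ is within $\sigma$ of $0\oplus B$. Since $B\preceq\mu_kI$ and $\ell_{i,k}\ge0$, it follows that $\ell_{i,k+1}\le\ell_{i,k}+3\sigma$ for $i>k$.

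For $k\le t$, let $G_k$ be the event that all earlier rounds are clean and satisfy the inequality defining $\mathcal E$. Inequality (8) uses only earlier rounds, so it holds on $G_k$. It shows that an index $i$ in the window satisfies

$$0\le i-k\le2\epsilon k\le40L.$$

Thus the window has dimension $O(L)$, and each index has been in the window $O(L)$ times. Together with (7), this gives

$$\frac1i\le\ell_{i,k}\le\frac1i+\frac C{t^2L},\qquad\mu_k-\lambda_2(\Sigma_k)\ge\frac1{2t^2}. \tag{9}$$

**The first unclean round.** Condition on a past in $G_k$, and let $\xi_i$ be the coordinates of $g_k$ in an eigenbasis of $\Sigma_k$. Put

$$w=(v_k^\top u_k)^2=\frac{\xi_1^2}{\xi_1^2+S^2},\qquad S^2=\sum_{i\ge2}\Big(\frac{\lambda_i(\Sigma_k)}{\mu_k}\Big)^{2t}\xi_i^2,\qquad z^2=\mathbb ES^2\le CL.$$

By (9), $\sigma_k^2\ge(1-w)/(4t^4)$, so a clean round has $1-w\le4L^{-4}$.

For $k=t$, (9) also gives $S\ge c|\xi_2|$. Round $t$ is then clean only if $|\xi_2/\xi_1|\le CL^{-2}$, which has probability $O(L^{-2})$. So some round $k\le t$ is unclean with probability $1-O(L^{-2})$.

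For any $k\le t$, the round is unclean if $|\xi_1|\le S$. By Lemma C.1, this has conditional probability at least $c\min(z,1)\ge cz/\sqrt L$. On the other hand, $w\le1/(2L^2)$ implies $|\xi_1|\le S/L$, which has conditional probability at most $z/L$. Therefore

$$\mathbb P\big(G_k,\ w\le1/(2L^2)\big)\le CL^{-1/2}\,\mathbb P(G_k,\ \text{round $k$ is unclean}).$$

The events on the right are disjoint. Summing over $k$, we find that with probability $1-O(L^{-1/2})$, the event $\mathcal E$ holds and the first unclean round has $k\le t$ and $w>1/(2L^2)$.

**The negative eigenvalue.** This round has $k\ge1/(2\epsilon)$. Otherwise its window would have dimension one, giving $\sigma_k\le\zeta<\sigma$. Thus $\|\Sigma_k\|\le2/k\le80L/t$.

Let $w_i$ be the squared coordinates of $v_k$ in the eigenbasis. Then

$$\operatorname{Var}(\Sigma_k,v_k)=\sum_{i<j}w_iw_j\big(\lambda_i(\Sigma_k)-\lambda_j(\Sigma_k)\big)^2\ge w\sigma_k^2\ge\frac1{2t^4L^6}.$$

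Part 3 of Lemma 3.3 gives $\lambda_d(\Sigma_{k+1})\le-ct^{-3}L^{-7}$. The least eigenvalue cannot increase while the reported values are positive. Since $\lambda_j^*\le1/j$ for all $j$, we conclude that $K^*\le Ct^3L^7$. ∎

## B. Missing Proofs from Section 4

### B.1 Proofs of Theorem 4.1 and Proposition 4.4

Condition on $A=\Sigma_k\ne0$. Then $\rho_k=F/D$, where $F=g^\top A^{2t+1}g$ and $D=g^\top A^{2t}g$.

Gaussian polynomials of degree two satisfy $\mathbb EF^4\le81(\mathbb EF^2)^2$ (Janson, 1997, Chapter 5). Minkowski's inequality gives $\mathbb ED^4\le105(\mathbb ED)^4$. Two applications of Cauchy–Schwarz yield

$$(\mathbb EF^2)^2\le\mathbb E\rho_k^2\cdot\mathbb E[F^2D^2]\le93\,\mathbb E\rho_k^2\cdot\mathbb EF^2\cdot(\mathbb ED)^2 .$$

We have $\mathbb EF^2\ge2\operatorname{tr}A^{4t+2}$. The power mean inequality gives $(\operatorname{tr}A^{2t})^2\operatorname{tr}A^2\le d^2\operatorname{tr}A^{4t+2}$. Hence $\mathbb E\rho_k^2\ge\|A\|_F^2/(50d^2)$, and (1) proves Theorem 4.1.

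In Proposition 4.4, the compression maps the original $v_k$ to $Av_k$. So the new reported value satisfies

$$\rho_k^2\ge\frac{g^\top A^{2t+2}g}{g^\top A^{2t}g}\ge\frac{g^\top A^2g}{g^\top g},$$

because these ratios are nondecreasing in $t$ by Cauchy–Schwarz. The last ratio has mean $\|A\|_F^2/d$, and (1) applies again. ∎

### B.2 Proof of Lemma 4.5

We may assume $\gamma\le1$ and $K\le R^2\le d^2$. Write $A_{k+1}=A_k-\rho_kv_kv_k^\top$ for $k\ge0$, and let $\mathbb E_k$ condition on the history up to $A_k$. Put

$$Z_k=\operatorname{tr}A_k^{2t},\qquad Y_k=\operatorname{tr}A_k^{4t},\qquad P_k=\operatorname{tr}A_k^{2t+1},\qquad\bar\rho_k=P_k/Z_k .$$

Suppose that $\|A_k-A_0\|\le1/(4t)$. Eigenvalues of $A_0$ of modulus at least $1/2$ change by a factor within $1\pm1/(2t)$. The others contribute at most $d\cdot0.6^{2t}\le1$ to these traces. Hence

$$cR\le Y_k\le CZ_k,\qquad Z_k\le Ct^2R,\qquad\|A_k\|^{2t}\le C. \tag{10}$$

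Let $\beta=t^{-4}$. Let $\tau'$ be the first $k$ for which one of the following holds:

$$\text{(i) }|\rho_{k-1}|>\beta,\qquad\text{(ii) }|P_k|>c_1R\beta,\qquad\text{(iii) }\|A_k-A_0\|>1/(4t).$$

Condition (i) is omitted at $k=0$. Choose the constant $c_1$ so that (10) gives $|\bar\rho_k|\le\beta/2$ for $k<\tau'$. We must bound $\mathbb P(\tau'\le K)$. For $k<\tau'$, Lemma C.3 applies with $\omega\le C/Z_k\le C/R$.

**Exit through (i).** For $k<\tau'$, the conditional probability that $|\rho_k|>\beta$ is at most

$$Ce^{-cR\beta^2}\le Ce^{-ct^2}\le d^{-10}. \tag{11}$$

**Exit through (ii).** Expand the power:

$$P_{k+1}=P_k-(2t+1)\rho_kv_k^\top A_k^{2t}v_k+r_k .$$

The remainder collects the words with at least two factors $v_kv_k^\top$. Each such word has rank at most one, so its trace is bounded by its norm. Hence $|r_k|\le Ct^2\rho_k^2$ when $k<\tau'$ and $|\rho_k|\le\beta$.

Define $\hat P$ by the same increments, with $r_k$ replaced by $r_k\mathbf 1\{|\rho_k|\le\beta\}$. Start it at $P_0$ and keep it constant from time $\tau'$ on. It equals $P_k$ for $k<\tau'$, and also at $\tau'$ unless (i) occurs.

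For $k<\tau'$, dropping subscripts on the right, Lemma C.3 gives

$$\mathbb E_k(\hat P_{k+1}-\hat P_k)=-(2t+1)\bar\rho\,Y/Z+O\big(t^2(\bar\rho^2+1/Z)\big),$$

$$\mathbb E_k(\hat P_{k+1}-\hat P_k)^2\le Ct^2(\bar\rho^2+1/Z).$$

Since $P_k=\bar\rho Z$,

$$\mathbb E_k\hat P_{k+1}^2-\hat P_k^2\le-4tY\bar\rho^2+Ct^2\big(Z|\bar\rho|^3+|\bar\rho|+\bar\rho^2+1/Z\big).$$

For large $d$, (10) gives $Ct^2Z|\bar\rho|\le tY$ and $Ct^2\le tY$. Also $Ct^2|\bar\rho|\le tY\bar\rho^2+O(t^3/R)$. The right side is therefore at most $-tY\bar\rho^2+Ct^3/R$, and so

$$\mathbb E_k\hat P_{k+1}^2\le(1-\nu)\hat P_k^2+Ct^3/R,\qquad\nu=c/(t^3R). \tag{12}$$

In particular, $\mathbb E\hat P_K^2\le\gamma^2R^2+CKt^3/R$. By Markov's inequality, an exit through (ii) but not (i) by time $K$ has probability at most $Ct^8(\gamma+K/R^2)$.

**Exit through (iii).** Iterating (12) gives $\mathbb E[P_k^2;\,k<\tau']\le(1-\nu)^k\gamma^2R^2+Ct^6$. Take square roots and sum over $k$. We find that

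$$\Gamma:=\sum_{k<\min(\tau',K)}\frac{|P_k|+1}{R^2}\qquad\text{satisfies}\qquad\mathbb E\Gamma\le Ct^3(\gamma+K/R^2).$$

Let $X_k=\rho_kv_kv_k^\top\mathbf 1\{k<\min(\tau',K),\ |\rho_k|\le\beta\}$. Lemma C.3 and (11) give, for an absolute constant $C_1$,

$$\sum_k\|\mathbb E_kX_k\|\le C_1\Gamma,\qquad\sum_k\|\mathbb E_kX_k^2\|\le C_1\Gamma.$$

The event $C_1\Gamma>\beta$ has probability at most $Ct^7(\gamma+K/R^2)$.

Apply Lemma 2.3 to the increments $X_k-\mathbb E_kX_k$, with $B=2\beta$, $\sigma^2=\beta$ and $x=1/(8t)$. Outside a further event of probability $2de^{-ct^2}$, every partial sum of the $X_k$ has norm at most $\beta+1/(8t)\le1/(4t)$. This excludes an exit through (iii) without (i).

Adding these probabilities, and using $Kd^{-10}+2de^{-ct^2}\le1/d$, proves the lemma. ∎

### B.3 Proof of Lemma 4.6

In this proof write $A_j=\Sigma_{j+1}$, and let $g,v,\rho$ refer to the round taking $A_j$ to $A_{j+1}$.

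Let $U_0,V_0$ be the eigenspaces of $\Sigma$ for $1$ and $a$. Define $U_{j+1}=U_j\cap v^\perp$ and $V_{j+1}=V_j\cap v^\perp$. The matrix $A_j$ acts on $U_j$ and $V_j$ as $1$ and $a$. Almost surely their dimensions are $(m-j)_+$ and $(n-j)_+$. Let $T_j$ be the restriction of $A_j$ to $(U_j\oplus V_j)^\perp$.

Consider the squared norm of the projection of $A_j^tg$ onto each of these three subspaces. By Lemma C.1, with probability $1-o(1)$ all three are within $d^{0.6}$ of their conditional means, for every $j<N$ with $\|A_j\|\le1$. We work on this event and on $\mathcal E$.

**Step 1: The leading block is deflated first.** We claim that for $j\le N$, the matrix $A_j$ has $N-j$ *high* eigenvalues in $[a,1]$. We also claim that its other, *low*, eigenvalues match within $3jd^{-10}$ the low eigenvalues of $\Sigma$ together with numbers $-\eta_0,\dots,-\eta_{j-1}\in[-\epsilon^2/(4a),0]$.

Given the claim for $j<N$, the low eigenvalues have modulus at most $\epsilon^2$. They contribute at most $1$ to $\operatorname{tr}A_j^{2t}$. Apply Lemma 3.3 with threshold $a$. By (4) and $t\ge\log d$,

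$$s\le d^3(\epsilon^2/a)^t\le d^{-10},\qquad\rho\ge a-2s^2>1/2 .$$

Let $-\eta_j$ be the spurious eigenvalue given by that lemma. Interlacing proves the claim for the high eigenvalues of $A_{j+1}$, and Weyl's inequality proves it for the low ones.

**Step 2: The first $J$ spurious eigenvalues are predictable.** Put

$$\Phi_j=\frac{20}\epsilon\operatorname{tr}\big(T_j-(1-\epsilon/20)I\big)_+,\qquad\text{so that }\Phi_0=0.$$

For $j\le J$, the matrix $T_j$ has $j\le m$ high eigenvalues. By (4), $(1-\epsilon/20)^{2t}\le d^{-\alpha/40}$. Convexity of $x^{2t}$ on $[1-\epsilon/20,1]$ therefore gives

$$\operatorname{tr}T_j^{2t}\le2md^{-\alpha/40}+\Phi_j. \tag{13}$$

For $j<J$, write $v=x+y$ with $x=\sqrt p\,e+\sqrt q\,f$. Here $e\in U_j$ and $f\in V_j$ are unit vectors, and $y\perp U_j\oplus V_j$. The conditional means for $U_j$ and $V_j$ are $m-j$ and $m(1-j/n)$. Consequently,

$$\frac p{p+q}=p_j+O(d^{-\alpha}),\qquad\|y\|^2\le3d^{-\alpha/40}+\Phi_j/m. \tag{14}$$

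Suppose that $p\ge1/10$, so that $q\le9/10$. For $z=z_1e+z_2f$ we have

$$z_1^2/20\le pz_1^2/2\le qz_2^2+(x^\top z)^2.$$

Hence, on $\operatorname{span}\{e,f\}$,

$$\operatorname{diag}(1,a)-\epsilon xx^\top\preceq(1-\epsilon/20)I.$$

We also have $\rho vv^\top\succeq2\epsilon vv^\top\succeq\epsilon xx^\top-2\epsilon yy^\top$. The domain of $T_{j+1}$ is the orthogonal sum of $\operatorname{span}\{e,f\}$ and the domain of $T_j$. Therefore

$$T_{j+1}\preceq(1-\epsilon/20)I_2\ \oplus\ (T_j+2\epsilon yy^\top).$$

The trace of the positive part is monotone and subadditive, so

$$\Phi_{j+1}\le\Phi_j+40\|y\|^2\le(1+40/m)\Phi_j+120d^{-\alpha/40}.$$

This recurrence gives $\Phi_j\le3e^{40}md^{-\alpha/40}$. By (14), that bound gives $p\ge1/9-o(1)\ge1/10$, which closes the induction for large $d$.

It follows that $\tilde v$ is within $Cd^{-\alpha/80}$ of $\hat v=\sqrt{p_j}\,e+\sqrt{1-p_j}\,f$. On the window, the least eigenvalues of $\mathcal H(A_j,\tilde v)$ and $\mathcal H(A_j,\hat v)$ are $-\eta_j$ and $-\bar\eta(p_j)$. By Weyl's inequality,

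$$|\eta_j-\bar\eta(p_j)|\le Cd^{-\alpha/80}\qquad(j<J). \tag{15}$$

**Step 3: The later spurious eigenvalues are smaller.** By (13), $\operatorname{tr}A_J^{2t}\le(9/8+o(1))m$. This bound persists for $J\le j<N$, because $A_{j+1}\preceq A_j$ and the low eigenvalues contribute at most $1$.

Let $J'=\lfloor n/\log d\rfloor$. For $J\le j<J'$, the subspace $V_j$ contributes $(1-o(1))m$ to $\|A_j^tg\|^2$. Thus

$$\operatorname{Var}(A_j,\tilde v)\le\|(A_j-aI)\tilde v\|^2\le(1/9+o(1))\epsilon^2\le\epsilon^2/8 .$$

These rounds also narrow the leading block. Put $M_j=(A_j-(1-\epsilon/2)I)_+$. We have $(1-\epsilon/2)^{2t}\ge a^t=\sqrt{m/n}$ and $\|A_j^tg\|^2\le2m$. Lemma C.2 gives

$$\operatorname{tr}M_{j+1}\le\operatorname{tr}M_j-\frac{g^\top M_jg}{4\sqrt{mn}} .$$

By Lemma C.1, each round has $g^\top M_jg\ge\frac12\operatorname{tr}M_j$ with conditional probability at least $1/12$. Since $J=o(J')$, comparison with a binomial variable shows that at least $J'/20$ of these rounds do so, with probability $1-o(1)$. Then

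$$\operatorname{tr}M_{J'}\le d\exp\Big(-\frac{J'}{160\sqrt{mn}}\Big)\le d\exp\Big(-\frac{c\,d^{\alpha/2}}{\log d}\Big)\le\frac\epsilon{10}.$$

For $J'\le j<N$ we therefore have $\lambda_1(A_j)-a\le0.6\epsilon$, and so $\operatorname{Var}(A_j,\tilde v)\le0.09\epsilon^2$.

In both ranges, $\eta_j\le\epsilon^2/(8a)\le0.51b$. Together with Step 1 and (15), this proves the lemma. ∎

### B.4 Proofs of Theorem 4.2 and Corollary 4.3

Condition on the first $N$ rounds, on the event of Lemma 4.6. The algorithm commutes with positive scaling, so we may restart it from $A_0=\Sigma_{N+1}/(b+\Delta)$, which has norm at most $1$. By (4), $b\ge t^{-2}$, and hence $\Delta/b=o(1/t)$. We verify the hypotheses of Lemma 4.5.

Differentiating (5) gives $|\bar\eta'|\le2\epsilon^2\le8b$. Also $|p_{j+1}-p_j|\le1/m$. So at least $cm/t$ indices satisfy $\bar\eta(p_j)\ge(1-1/t)b$, and

$$R=\operatorname{tr}A_0^{4t}\ge cm/t\ge t^{10}.$$

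The unpaired eigenvalues of $A_0$ have modulus at most $0.6$. They contribute at most $1$ in absolute value to the traces of $A_0^{2t}$ and $A_0^{2t+1}$. Therefore

$$\operatorname{tr}A_0^{2t}\le2J+1\le t^2R,\qquad|\operatorname{tr}A_0^{2t+1}|\le2J(2t+1)\frac\Delta b+1\le Ct^4d^{-\alpha/80}R.$$

Apply Lemma 4.5 with $K=\lceil d^{2-3\alpha}\rceil$. Since $t\le d^{\alpha/2000}$, its failure probability is at most

$$Ct^{12}d^{-\alpha/80}+Ct^{10}d^{-\alpha}+1/d=o(1).$$

As $b+\Delta\le5\lambda_d^*$, for $N<k\le d^{2-3\alpha}$ we obtain

$$\|\Sigma_k-\Sigma_{N+1}\|\le2\lambda_d^*/t,\qquad|\rho_k|\le5\lambda_d^*/t^4.$$

The second bound proves part 2 of the theorem, since $N<d/2$.

The matrix $\Sigma_{N+1}$ has at least $d/2$ eigenvalues equal to $(1+o(1))\lambda_d^*$. The first bound therefore proves part 1 for $k>N$. For $k\le N$, use $\Sigma_k\succeq\Sigma_{N+1}$. This proves Theorem 4.2.

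The lower bounds in Corollary 4.3 follow from part 1. For the upper bounds, both random quantities are at most $1$, so we may assume that $\epsilon:=8\log d/t\le1/8$. Theorem 3.1 with $\theta=\epsilon^2$, together with (1), bounds both by $\epsilon^2$ on $\mathcal E$. The complement of $\mathcal E$ contributes at most $1/d\le t^{-2}$. ∎

## C. Auxiliary Lemmas

Throughout, the $\xi_i$ are independent standard Gaussians.

**Lemma C.1.** Let $Q=\sum_iw_i\xi_i^2$ with $w_i\ge0$. Then $\mathbb P(Q\ge\mathbb EQ/2)\ge1/12$. If all $w_i\le1$, then for $x>0$,

$$\mathbb P\big(|Q-\mathbb EQ|>2\sqrt{x\,\mathbb EQ}+2x\big)\le2e^{-x}.$$

*Proof.* The first claim is the Paley–Zygmund inequality with $\mathbb EQ^2\le3(\mathbb EQ)^2$. The second is Lemma 1 of Laurent and Massart (2000), using $\sum w_i^2\le\mathbb EQ$. ∎

**Lemma C.2.** Let $B$ be symmetric, $M=B_+$, $\|v\|=1$ and $\rho\ge\|M\|$. Then

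$$\operatorname{tr}(B-\rho vv^\top)_+\le\operatorname{tr}M-\tfrac12v^\top Mv.$$

*Proof.* Let $\Pi$ project onto the positive eigenspace of $B-\rho vv^\top$, and put $\Pi'=I-\Pi$. The left side is at most $\operatorname{tr}M-\operatorname{tr}(\Pi'M\Pi')-\rho\|\Pi v\|^2$. Moreover,

$$\tfrac12v^\top Mv\le v^\top\Pi'M\Pi'v+v^\top\Pi M\Pi v\le\operatorname{tr}(\Pi'M\Pi')+\rho\|\Pi v\|^2.\qquad∎$$

**Lemma C.3.** Let $A\ne0$ be symmetric with $\|A\|\le2$. Put $W=A^{2t}/\operatorname{tr}A^{2t}$ and $\bar\rho=\operatorname{tr}(WA)$, and suppose that $\omega=\|W\|\le1/20$. The output $(\rho,v)$ of one round on $A$ satisfies

$$-C\omega W\preceq\mathbb E[\rho vv^\top]-\bar\rho W\preceq C\omega W,\qquad\mathbb E[\rho^2vv^\top]\preceq C(\bar\rho^2+\omega)W.$$

Also, $\mathbb P(|\rho-\bar\rho|>x)\le Ce^{-cx^2/\omega}$ for $0<x\le1$.

*Proof.* Work in an eigenbasis, with $A=\operatorname{diag}(a_i)$ and $W=\operatorname{diag}(w_i)$. Put $D=\sum w_i\xi_i^2$ and $F=\sum w_ia_i\xi_i^2$. Then $\rho=F/D$ and $v_i^2=w_i\xi_i^2/D$.

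The identity $\rho=F-\rho(D-1)$ gives $|\rho-\bar\rho|\le|F-\bar\rho|+2|D-1|$. For the tail bound, apply Lemma C.1 to $D/\omega$, and separately to the positive and negative terms of $F/(2\omega)$.

Both matrix expectations are diagonal by sign symmetry. Let $\mathbb E^{(i)}$ denote expectation weighted by $\xi_i^2$. Under it the coordinates remain independent, and $\xi_i^2$ has law $\chi_3^2$. The $i$-th diagonal entries of the two expectations are $w_i\mathbb E^{(i)}[F/D^2]$ and $w_i\mathbb E^{(i)}[F^2/D^3]$.

Since $\sum w_j^2\le\omega$, both $D-1$ and $F-\bar\rho$ have mean $O(\omega)$ and fourth moment $O(\omega^2)$ under $\mathbb E^{(i)}$. Concavity of the logarithm and $w_j\le1/20$ give

$$\mathbb E^{(i)}e^{-sD}\le\prod_j(1+2sw_j)^{-1/2}\le(1+s/10)^{-10}.$$

Hence $\mathbb E^{(i)}D^{-6}=\frac1{120}\int_0^\infty s^5\,\mathbb E^{(i)}e^{-sD}\,ds\le C$. Now use the identity

$$F/D^2=F-2F(D-1)+\rho(D-1)^2(2+1/D).$$

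With $|\rho|\le2$ and Cauchy–Schwarz, it gives $\mathbb E^{(i)}[F/D^2]=\bar\rho+O(\omega)$. Finally,

$$\mathbb E^{(i)}[F^2/D^3]\le(\mathbb E^{(i)}F^4)^{1/2}(\mathbb E^{(i)}D^{-6})^{1/2}\le C(\bar\rho^2+\omega).\qquad∎$$
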